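# The Price of Separation in Robust Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

In a Partially Observable Markov Decision Process (POMDP), the posterior belief is computed without knowing which decisions will be based on it, and it suffices for all of them. We study what remains of this separation principle when the noise has an ambiguous distribution and the decision maker maximizes his worst-case expected utility, evaluated at the start of the horizon. Against a fully informed nature, an exact recursive information state exists. It is a choice function on menus of utility vectors. We then consider finite, uncontrolled, possibly time-varying systems. We find the worst-case number of bits needed to summarize their observations so that every later decision about an $n$-valued state, with utilities in $[0,1]$, can be made with loss at most $\varepsilon$. For fixed $n\ge2$ there are exactly three regimes. The number is $O(1)$ if nature can force every possible noise value, and $\Theta(\log(1/\varepsilon))$ if the noise has one known nondegenerate distribution. For every other compact ambiguity set, however small, it is $\exp(\Theta(\varepsilon^{-(n-1)/2}))$. The last lower bound uses binary observations and $O(n)$ hidden states, and holds whatever nature observes. Finally, among smooth recursive criteria with positive partial derivatives, expected utility is the only one for which $O(\log(1/\varepsilon))$ bits suffice for every $n$.

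*Key words:* Robust POMDPs; Ambiguity; Separation principle; Information state; Approximate sufficiency.

## 1. Introduction

A POMDP is a controlled Markov system whose state the decision maker (DM) sees only through noisy observations. Its theory rests on the separation of estimation from control: the DM compresses his observations into a belief, and the same belief serves every decision problem that may follow. In healthcare, a long series of test results can be replaced by the probability that the patient is sick, before anyone knows which treatments will be considered.

In a Robust POMDP (RPOMDP), an adversary called nature selects the distribution of the noise from an ambiguity set. Rasouli and Saghafian (2018) ask what replaces the belief when the DM cannot see these selections. They seek a statistic that is updated recursively, lives in a space that does not grow with time, and suffices for optimal control. They observe that the set of possible beliefs is inadequate, and propose attaching to each belief the utility accumulated in reaching it, its *reward-to-reach*.

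We answer their question for the maximin criterion evaluated at the start of the horizon. Under this criterion, the proposed statistic is still inadequate (Example 1). The best action after one history depends on what nature would gain along histories that did not occur, and those gains depend on the decision problem.

Our first result identifies an information state. Against a fully informed nature, the history can be replaced by a *choice function*, which selects one point from each menu of attainable utility vectors. Its update uses only the data of the current period. We also show that optimal choices from finitely many inequivalent menus can be prescribed independently of one another. Thus, the choice function has no hidden structure that would reduce it to beliefs.

Our second and main result determines the size of the best possible summary. Suppose a system with ambiguity set $\Gamma$ is observed for some time and ends in one of $n$ states. We ask how many bits must be recorded so that any decision problem with utilities in $[0,1]$ can then be solved to within $\varepsilon$. In the worst case over finite systems, the answer is as follows.

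| Ambiguity set $\Gamma$ | What is recorded | Bits, for fixed $n\ge 2$ |
|---|---|---|
| Nature can force each possible noise value | A set of states | $O(1)$ |
| One nondegenerate distribution | A belief | $\Theta(\log(1/\varepsilon))$ |
| Any other compact set | A choice function | $\exp(\Theta(\varepsilon^{-(n-1)/2}))$ |

The two classical theories, set-valued estimation and Bayesian filtering, are therefore the only cases with a small information state in every system. Everywhere else the number of bits is doubly exponential in its Bayesian counterpart. The lower bound applies to all statistics, including randomized and nonrecursive ones.

Our third result shows that smoothing the criterion does not restore a small information state. Among smooth recursive criteria with positive partial derivatives, logarithmic size characterizes expected utility.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4, 5 and 6 present the three results in turn, and Section 7 concludes. Proofs are collected in the appendix.

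## 2. Literature

The belief was established as an information state for POMDPs by Åström (1965). For purely worst-case noise and deterministic policies, the corresponding theory goes back to Witsenhausen (1966) and Bertsekas and Rhodes (1973). Finite-dimensional information states also exist under exponential utility and the associated multiplier preferences (Whittle 1981, Hansen and Sargent 2005). For particular two-hypothesis problems, Huber and Strassen (1973) obtain a single robust likelihood ratio. Our classification concerns the ambiguity sets and criteria for which such reductions hold in every system.

Robust dynamic programming with observed states is developed in Iyengar (2005) and Nilim and El Ghaoui (2005). Partially observed models, under various assumptions about the DM's information and criterion, appear in Osogami (2015), Saghafian (2018) and Nakao et al. (2021). Bovy et al. (2024) and Latha et al. (2026) relate RPOMDPs to stochastic games. Cohen (2016) and Allan (2020) construct robust filters that propagate penalty functions over beliefs. Our model and question come from Rasouli and Saghafian (2018).

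It is known that conditioning a set of priors can be suboptimal for the initial maximin problem (Augustin 2003, Grünwald and Halpern 2011). The closest idea to our choice functions is that of Hanany and Klibanoff (2007), who restore dynamic consistency through updating rules that depend on the feasible set and the plan chosen. These studies concern how beliefs should be updated. We bound the size of an arbitrary summary of the observations. Similarly, Hammond (1988) derives the independence axiom from consequentialism, whereas our characterization of expected utility allows choices to depend on the menu in any way and restricts only memory. We are not aware of earlier versions of the bounds and classifications in Sections 5 and 6.

Several of our tools are standard. Theorem 1 runs the method of promised utilities (Abreu et al. 1990, De Meyer 1996; see also Horák et al. 2023) for all futures at once. Our notion of approximation follows Le Cam (1964). The proofs also use the entropy bound of Bronshtein (1976), the random access coding argument of Ambainis et al. (2002), the tribes construction of Ben-Or and Linial (1985), and local linearization of preferences in the spirit of Machina (1982).

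## 3. The Model

We write $\Delta(S)$ for the set of distributions on a finite set $S$, and $H(\cdot)$ for the binary entropy function in bits.

### 3.1. Robust POMDPs

The system starts in a known state $s_1$. In each period $t=1,\dots,T-1$, the DM takes a possibly randomized action $a_t\in A_t$ and earns $u_t(s_t,a_t)$. Any discounting is included in $u_t$. Nature selects $\gamma_t$ from a nonempty compact set $\Gamma_t\subseteq\Delta(Z_t)$, and the noise $z_t$ is drawn from $\gamma_t$. Then

$$s_{t+1}=f_t(s_t,a_t,z_t)\in S_{t+1},\qquad y_t=g_t(s_t,a_t,z_t)\in Y_t. \tag{1}$$

All state, action, noise and observation sets are finite. The DM knows the history $h_t=(a_{1:t-1},y_{1:t-1})$ but does not see nature's selections.

**Definition 1 (Menus).** A *menu* on $S$ is a nonempty compact convex set $K\subset\mathbb R^S$.

At time $T$, the DM chooses a vector $\alpha$ from a menu $K$ on $S_T$ and earns $\alpha(s_T)$. A decision problem with finitely many actions corresponds to the convex hull of their utility vectors.

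Nature is *open-loop* if she fixes $\gamma_{1:T-1}$ in advance. She is *fully informed* if $\gamma_t$ may depend on $z_{1:t-1}$ and $a_{1:t}$. We allow her policy class $\Psi$ to be anything between these extremes. The DM solves

$$V(K)=\max_\sigma\ \inf_{\psi\in\Psi}\ E^{\sigma,\psi}\Big[\sum_{t<T}u_t(s_t,a_t)+\alpha(s_T)\Big]. \tag{2}$$

### 3.2. Separation

**Definition 2 (Separated Information State).** Statistics $\theta_t$ form a *separated information state* if:

(a) $\theta_t$ is computed from $h_t$ and the model data of the periods before $t$; and

(b) for every continuation of the model, including its horizon and menu, some optimal policy uses each $h_t$ only through $\theta_t$.

The Bayesian belief satisfies (a). So does the set of pairs of a belief and its reward-to-reach. The latter can violate (b).

**Example 1 (Beliefs and Rewards-to-Reach).** There are two terminal states, 1 and 2, and no earlier actions or utilities. Nature secretly selects $j\in\{1,2\}$. With probability $2/3$, the terminal state is $j$ and is disclosed. Otherwise, the DM sees two independent uniform test results $x_1,x_2\in\{1,2\}$, and the terminal state is $x_j$.

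In decision problem $i$, the DM earns 1 for guessing the state, plus 1 whenever the state differs from $i$. Consider the policy that names a disclosed state and otherwise guesses $x_i$. It earns $7/6$ against $j=i$ and $5/3$ against $j\ne i$. No policy earns more than $7/6$ against $j=i$, so this is the value.

The histories $(1,2)$ and $(2,1)$ have the same set of possible beliefs, and all rewards-to-reach are zero. A policy that treats them alike errs with probability at least $1/12$ against $j=i$. It therefore guarantees at most $13/12$.

The recursion of Rasouli and Saghafian (2018) minimizes over past distributions conditionally on each history. Example 1 shows that the resulting statistic (their Theorem 6) need not suffice for the initial criterion (2), which is their equation (13).

## 4. An Exact Information State

**Definition 3 (Choice Functions).** A *choice function* on $S$ assigns to each menu $K$ on $S$ a point $\theta(K)\in K$.

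A belief $\pi$ induces a choice function by maximizing $\pi\cdot\alpha$ over each menu. Under ambiguity, we propagate the choice function itself.

**Theorem 1 (Separation with Choice Functions).** *Suppose nature is fully informed. There is a separated information state in which $\theta_t$ is a choice function on $S_t$. It satisfies $\theta_{t+1}=U_t(\theta_t,a_t,y_t)$, where $U_t$ depends only on the model data of period $t$.*

The proof shows that any continuation of the model affects earlier periods only through a menu. If that menu is known in advance, one vector with $|S_t|$ entries suffices. The rest of the choice function is the price of separation.

One might hope that the choice functions arising in RPOMDPs are special, for instance that each maximizes a fixed preference. The next result rules this out. Call two menus *equivalent* if their functions $\pi\mapsto\max_{\alpha\in K}\pi\cdot\alpha$ differ by a constant on $\Delta(S)$.

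**Theorem 2 (Independence across Menus).** *Let $K_1,\dots,K_m$ be pairwise inequivalent menus on $S$. Let $O$ be a nonempty finite set, and choose arbitrary beliefs $\pi_{i,o}\in\Delta(S)$ for $i\le m$ and $o\in O$. There is an RPOMDP with terminal state set $S$ in which, for every $\Psi$:*

*(a) each $o\in O$ is a history with positive probability under every policy of nature; and*

*(b) every optimal policy for $K_i$ chooses, after $o$, a maximizer of $\pi_{i,o}\cdot\alpha$ over $K_i$.*

## 5. The Size of an Information State

### 5.1. Approximate Information States

To isolate estimation, we consider *passive* systems, which have no actions or utilities before time $T$. Let $n=|S_T|$. A *rule* for a menu $K$ assigns a vector $\alpha_h\in K$ to each observation sequence $h$. Its value is

$$J(\alpha)=\inf_{\psi\in\Psi}E^\psi[\alpha_{h_T}(s_T)].$$

**Definition 4 ($\varepsilon$-Information State).** A statistic with $B$ bits is a stochastic map $\phi(\theta\mid h)$ from observation sequences to $\{0,1\}^B$. It is an *$\varepsilon$-information state* if, for every menu $K\subseteq[0,1]^n$, there are vectors $\bar\alpha_\theta\in K$ such that the rule $\alpha_h=\sum_\theta\phi(\theta\mid h)\bar\alpha_\theta$ satisfies $J(\alpha)\ge V(K)-\varepsilon$.

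The statistic may depend on the whole system and on $\Psi$, but not on the menu. Our first bound is independent of the horizon, the alphabets and the ambiguity sets.

**Theorem 3 (Upper Bound).** *Let $n\ge2$ and $0<\varepsilon<1$. Every passive system with $n$ terminal states has an $\varepsilon$-information state with at most $\exp(C_n\varepsilon^{-(n-1)/2})$ bits, where $C_n$ depends only on $n$. For fixed $\varepsilon$, $\exp(\exp(O(n)))$ bits suffice. If nature is fully informed, the statistic can be computed recursively, using the system but not the menu, with an additional factor $O(\log T)$ in memory.*

### 5.2. Classification of Ambiguity Sets

Fix a finite set $Z$ and a nonempty compact $\Gamma\subseteq\Delta(Z)$. A *$\Gamma$-system* is a passive system with $\Gamma_t=\Gamma$ in every period. It has no other source of noise.

**Definition 5 (Types of Ambiguity).** The set $\Gamma$ is *set-valued* if it contains the point mass at every $z$ to which some member assigns positive probability. It is *Bayesian* if it consists of one distribution that is not a point mass. Otherwise, it is *mixed*.

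For example, a coin whose probability of heads lies in $[0.499,0.501]$ is mixed.

**Theorem 4 (Lower Bound).** *Let $\Gamma$ be mixed. Each statement below holds for a system with $n$ terminal states, binary observations and at most $3(n+6)$ states in each period, simultaneously for all $\Psi$.*

*(a) For each $n\ge2$ and all sufficiently small $\varepsilon$, there is a $\Gamma$-system whose $\varepsilon$-information states have at least $\exp(c_n\varepsilon^{-(n-1)/2})$ bits.*

*(b) For $\varepsilon\le2^{-20}$ and all sufficiently large $n$, there is a $\Gamma$-system whose $\varepsilon$-information states have at least $\exp(\exp(cn))$ bits.*

*(c) Suppose instead that the noise in period $t$ may be any coin whose probability of heads ranges over an interval $[0,r_t]$. For each $n\ge2$ there are systems with arbitrarily large $T$ that require $c_nT/\log T$ bits at $\varepsilon=c_n(\log T)^{-2/(n-1)}$.*

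*Here $c>0$ is absolute, and $c_n>0$ depends only on $n$.*

Part (c) says that, even at logarithmic accuracy, one can save at most a logarithmic factor over storing the entire history.

The construction extends Example 1 to $m$ test results. Nature decides when to activate the system. Activation usually triggers a visible experiment that depends on the activation time. With small probability, it instead silently copies the next test result into the state. We design $m$ menus so that, under menu $i$, the $i$th experiment is nature's best choice. The DM then needs the $i$th test result, and a statistic that serves all menus must retain information about all $m$ results. A code supplies exponentially many such menus. Since the index $i$ is carried by time, few states are needed.

Let $b_\Gamma(n,\varepsilon)$ be the least $B$ such that every $\Gamma$-system with $n$ terminal states, under any $\Psi$, has an $\varepsilon$-information state with $B$ bits.

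**Theorem 5 (Trichotomy).** *Fix $n\ge2$ and let $\varepsilon\to0$.*

*(a) If $\Gamma$ is set-valued, then $b_\Gamma(n,\varepsilon)\le n$.*

*(b) If $\Gamma$ is Bayesian, then $b_\Gamma(n,\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*(c) If $\Gamma$ is mixed, then $b_\Gamma(n,\varepsilon)=\exp(\Theta(\varepsilon^{-(n-1)/2}))$.*

*For mixed $\Gamma$ and fixed $0<\varepsilon\le2^{-20}$, we also have $b_\Gamma(n,\varepsilon)=\exp(\exp(\Theta(n)))$ as $n\to\infty$.*

**Remark 1 (Enriched Beliefs).** At an accuracy polynomial in $\varepsilon$, a bounded vector of fixed dimension takes $O(\log(1/\varepsilon))$ bits. A set of such vectors takes polynomially many bits in $1/\varepsilon$, since one can mark the grid cells it meets. Theorem 5(c) therefore excludes, at such accuracy, every statistic consisting of a set of beliefs with a fixed number of bounded quantities attached to each.

## 6. Other Decision Criteria

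A *recursive criterion* is given by a monotone function $\rho:[0,1]^Z\to[0,1]$ with $\rho(x,\dots,x)=x$, where $|Z|\ge2$. To evaluate a rule in a passive system, place $\alpha_{h_T}(s_T)$ at each leaf of the tree of noise sequences. Assign to each other node the value of $\rho$ at its children, and let $J(\alpha)$ be the value at the root. Maximin against a fully informed nature is the case $\rho(X)=\min_{\gamma\in\Gamma}\gamma\cdot X$. We define $b_\rho(n,\varepsilon)$ as before, using this $J$ and $V(K)=\max_\alpha J(\alpha)$.

**Definition 6 (Smooth and Expected Utility Criteria).** The criterion $\rho$ is *smooth* if it is twice continuously differentiable and has positive partial derivatives on $[0,1]^Z$. It is an *expected utility* criterion if

$$\rho(X)=G^{-1}\Big(\sum_z\gamma_zG(X_z)\Big)$$

for some $\gamma\in\Delta(Z)$ and some $G$ with a continuous positive derivative on $[0,1]$.

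Smooth criteria include the model of Klibanoff et al. (2005), with a fixed second-order prior and suitable regularity. They also include multiplier preferences with a full-support reference distribution, which are expected utility criteria with exponential $G$ (see Strzalecki 2011).

**Theorem 6 (Small Information States Characterize Expected Utility).** *Let $\rho$ be smooth. If $\rho$ is an expected utility criterion, then $b_\rho(n,\varepsilon)=O(\log(1/\varepsilon))$ for every $n$. Otherwise, there is an $n$ for which*

$$\lim_{\varepsilon\to0}\frac{b_\rho(n,\varepsilon)}{\log(1/\varepsilon)}=\infty,$$

*even among systems with binary observations and at most $n+3$ states in each period.*

**Remark 2 (Weighted Maximin).** Let $\rho(X)=\omega\min_{\gamma\in\Gamma}\gamma\cdot X+(1-\omega)\max_{\gamma\in\Gamma}\gamma\cdot X$, where $1/2<\omega<1$ and $|\Gamma|\ge2$. Take an event with lower and upper probabilities $p<p'$. On vectors that depend only on this event, $\rho$ equals maximin for the mixed coin with interval $[\omega p+(1-\omega)p',\ \omega p'+(1-\omega)p]$. Hence Theorem 4(a) applies. The size bound in Theorem 3 uses only that $J$ is 1-Lipschitz. Thus, the rate in Theorem 5(c) holds for this criterion too.

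## 7. Conclusions

Against a fully informed nature, estimation and control can be separated by using a choice function as the information state. For passive systems, the worst-case cost of approximate separation has only three growth rates, and every mixed ambiguity set incurs the largest. Among smooth recursive criteria, only expected utility retains the Bayesian rate. A compact robust summary must therefore exploit the particular system, or be designed for a restricted family of decisions.

Our lower bounds use time-varying systems. The corresponding rates for a fixed stationary system remain open. So does the classification of nonsmooth criteria beyond those treated here.

## Appendix: Proofs

### A.1. Proof of Theorem 1

Let $K$ be a menu on $S_{t+1}$. A *plan* $P$ for $K$ consists of $\lambda\in\Delta(A_t)$ and a vector $\alpha_{a,y}\in K$ for each action and observation. Define

$$\Phi_t(P)(s)=\sum_a\lambda_a\Big[u_t(s,a)+\min_{\gamma\in\Gamma_t}\sum_z\gamma(z)\,\alpha_{a,g_t(s,a,z)}\big(f_t(s,a,z)\big)\Big].$$

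Let $\mathcal T_tK$ be the convex hull of these vectors over all plans. The set of plans is compact and $\Phi_t$ is continuous, so $\mathcal T_tK$ is a menu on $S_t$.

Every $\alpha\in\mathcal T_tK$ satisfies $\alpha\le\Phi_t(P)$ for some plan $P$. To see this, write $\alpha=\sum_jw_j\Phi_t(P^j)$ as a convex combination, and set

$$\lambda_a=\sum_jw_j\lambda^j_a,\qquad \lambda_a\alpha_{a,y}=\sum_jw_j\lambda_a^j\alpha^j_{a,y},$$

choosing $\alpha_{a,y}\in K$ arbitrarily when $\lambda_a=0$. Convexity gives $\alpha_{a,y}\in K$, and superadditivity of the minimum gives the inequality. Let $P_t(K,\alpha)$ be the lexicographically first such plan.

Let $\theta_1(K)$ maximize $\alpha(s_1)$ over $K$. For each menu $K$ on $S_{t+1}$, let $\theta_{t+1}(K)$ be the $(a_t,y_t)$ component of the plan $P_t(K,\theta_t(\mathcal T_tK))$. This update uses only the data of period $t$.

Now fix a complete model with terminal menu $K_T$, and put $K_t=\mathcal T_tK_{t+1}$. For any continuation policy, consider the vector of its worst-case utilities from the states in $S_t$. A fully informed nature minimizes by backward induction. Hence this vector equals $\Phi_t(P)$, where $P$ consists of the policy's current action distribution and its next-period vectors. By induction it belongs to $K_t$. The optimal value is therefore at most $\theta_1(K_1)(s_1)$.

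Conversely, write $\alpha_t=\theta_t(K_t)$. Let the DM use the action distribution of $P_t(K_{t+1},\alpha_t)$ in period $t$, and choose $\alpha_T$ at the end. Against any nature,

$$\alpha_t(s_t)\le E\big[u_t(s_t,a_t)+\alpha_{t+1}(s_{t+1})\mid a_{1:t-1},z_{1:t-1}\big].$$

Summing over $t$ shows that this policy guarantees $\theta_1(K_1)(s_1)$. ∎

### A.2. Proof of Theorem 2

Let $v_i(p)=\max_{\alpha\in K_i}p\cdot\alpha$. Choose a nonempty finite set $P$ of beliefs on which no difference $v_i-v_j$, $i\ne j$, is constant. Let $\bar v_i$ be the average of $v_i$ over $P$. The vectors $\tilde v_i=(v_i(p)-\bar v_i)_{p\in P}$ are distinct. For small $\zeta>0$, define distributions and constants by

$$\mu_j(p)=1/|P|-\zeta\tilde v_j(p),\qquad c_j=\zeta\|\tilde v_j\|_2^2/2.$$

Then

$$F_{ij}:=c_j+\sum_p\mu_j(p)v_i(p)=\bar v_i-\frac\zeta2\|\tilde v_i\|_2^2+\frac\zeta2\|\tilde v_i-\tilde v_j\|_2^2$$

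is uniquely minimized over $j$ at $j=i$.

In period 1, nature selects a hidden state $j\le m$. In period 2, the DM earns $(1-\eta)c_j$, and the following transition occurs without ambiguity:

- With probability $(1-\eta)\mu_j(p)$, he observes $p$ and the terminal state is drawn from $p$.
- With probability $\eta/|O|$, he observes $o$ and the terminal state is drawn from $\pi_{j,o}$.

For menu $K_i$, let $\sigma_i$ respond optimally to belief $p$ after observation $p$, and to $\pi_{i,o}$ after observation $o$. This is a best response to nature's choice $i$. Against $j$, it earns $F_{ij}+O(\eta)$. For sufficiently small $\eta>0$, its worst case is therefore $j=i$, for every $i$.

The robust value thus equals the best utility attainable against $i$. Every optimal policy must be a best response to $i$, which proves (b). Part (a) holds by construction. ∎

### A.3. Proof of Theorem 3

Put $\delta=\varepsilon/4$, and measure distances in the supremum norm. Bronshtein (1976) proves that, for fixed $n\ge2$, the nonempty compact convex subsets of $[0,1]^n$ have a Hausdorff $\delta$-net $\mathcal N$ with $\log|\mathcal N|=O(\delta^{-(n-1)/2})$. Alternatively, convex hulls of subsets of a grid give a net with $\log_2|\mathcal N|\le(2+1/\delta)^n$.

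For each $K'\in\mathcal N$, fix an optimal rule $\alpha^{K'}$. The statistic records every vector $\alpha^{K'}_h$ to accuracy $\delta$. This takes $O(|\mathcal N|\,n\log(1/\delta))$ bits, which gives both size bounds.

Given a menu $K$, choose $K'\in\mathcal N$ within distance $\delta$. Since $J$ is 1-Lipschitz, $V(K')\ge V(K)-\delta$. Let the DM choose a point of $K$ nearest to the vector recorded for $K'$. This point is within $3\delta$ of $\alpha_h^{K'}$. The resulting rule has value at least $V(K)-4\delta$.

For the recursive version, form the menus $K'_t$ of Section A.1 for each $K'\in\mathcal N$. Store $\theta_1(K'_1)$ rounded down to multiples of $\delta/T$. In each period, select a plan that dominates the stored vector. Replace that vector by the plan's component for the current observation, again rounded down. The inequality at the end of Section A.1 shows that the final stored vectors have value at least $V(K')-\delta$. Each is within $2\delta$ of $K$, so the total loss is again at most $4\delta$. The memory used is $O(|\mathcal N|\,n\log(T/\delta))$ bits. ∎

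### A.4. Proof of Theorem 4

Let $S=\{1,\dots,n\}$. For $0<\kappa\le1/12$, an *$(N,\kappa)$-family* consists of beliefs $p_1,\dots,p_N$ with all coordinates at most $2/3$, and loss vectors $\ell_1,\dots,\ell_N\in[1/8,1/4]^S$, such that

$$p_k\cdot\ell_{k'}\ge p_k\cdot\ell_k+\kappa\qquad(k'\ne k). \tag{3}$$

**Lemma 1 (Codes and Families).**

*(a) There are at least $e^{N/8}/(N+1)$ subsets of $\{1,\dots,N\}$, all of the same size, such that $|C\setminus C'|\ge N/8$ for any two of them.*

*(b) For each $n\ge2$ there is $c'_n>0$ such that an $(N,c'_nN^{-2/(n-1)})$-family exists for every $N$.*

*(c) For large $n$, an $(N,1/64)$-family exists with $N\ge e^{n/8}/(n+1)$.*

*Proof.* (a) By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all subsets. Greedy selection gives at least $e^{N/8}$ subsets at mutual distance at least $N/4$. Keep those of the most common size.

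(b) The beliefs with all coordinates at most $2/3$ form a convex set of dimension $n-1$. It contains $N$ points at mutual Euclidean distance $\Omega(N^{-1/(n-1)})$. Put $\ell_k(s)=1/8+\|e_s-p_k\|_2^2/16$, where $e_s$ is the $s$th unit vector. Then $p_k\cdot(\ell_{k'}-\ell_k)=\|p_k-p_{k'}\|_2^2/16$.

(c) Apply (a) to the ground set $S$. Let $p_k$ be uniform on the $k$th subset, and let $\ell_k$ equal $1/8$ on that subset and $1/4$ elsewhere. ∎

A *coin with bound $r$* is a binary noise whose probability of being 1 is selected by nature from $[0,r]$.

**Lemma 2 (Simulating a Coin).** *Let $\Gamma$ be mixed, $r\in[0,1]$ and $0<\delta<1$. A time-varying automaton with three states, driven by $\Gamma$-noise for finitely many periods, can compute a bit whose probability of being 1 is:*

- *at most $r$ under every fully informed policy;*
- *at least $r-\delta$ under some open-loop policy;*
- *at most $\delta$ under some open-loop policy.*

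*Proof.* Since $|\Gamma|\ge2$, some noise value $z'$ has lower and upper probabilities $p<p'$. Since $\Gamma$ is compact and not set-valued, some value $z''$ has upper probability $p''\in(0,1)$.

A trial lasts $2k$ periods and succeeds if the noise is $z',z'',\dots,z',z''$. Its conditional success probability is always at most $\bar p=(p'p'')^k$. Open-loop policies attain both $\bar p$ and $(p/p')^k\bar p$. Choose $k$ so that $\bar p\le\delta/2$ and $(p/p')^k\ln(2/\delta)\le\delta$.

Let $M\ge0$ be the largest integer with $1-(1-\bar p)^M\le\min\{r,1-\delta/2\}$. Output 1 if any of $M$ trials succeeds. The automaton records whether a trial has succeeded and, if not, whether the current trial has failed. The first two claims follow from the choice of $M$ and $\bar p\le\delta/2$. The third follows from a union bound, because $M\bar p\le\ln(2/\delta)$. ∎

**Step 1: A system driven by coins.** Fix an $(N,\kappa)$-family and sets $C_1,\dots,C_m$ from Lemma 1(a), with $m=\lceil e^{N/8}/(N+1)\rceil$. Define

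$$\bar\ell_k=p_k\cdot\ell_k,\qquad w_k=\frac1{128N\bar\ell_k}\in\Big[\frac1{32N},\frac1{16N}\Big],\qquad \eta=\frac\kappa{256}.$$

The $n+6$ states are $W,F,R,Q,Q_1,Q_2$ and $D_s$ for $s\in S$. The system starts in $W$. Unless specified otherwise, the state is unchanged and the observation is 0.

There are $m$ blocks. Block $j$ consists of the following periods.

1. *Activation.* A coin with bound 1 is tossed. Outcome 1 sends $W$ to $F$.
2. *Experiment.* For each $k\in C_j$ in turn, there are $n$ *option* periods. The option $(k,s)$ has *mass* $w_kp_k(s)$, and outcome 1 of its coin sends $F$ to $D_s$. These $n$ periods are followed by a *report*, whose observation is 1 exactly when the state is one of the $D_s$.
3. *Silent option.* This option has mass $\eta$. Outcome 1 sends $F$ to $Q$, and outcome 0 sends $F$ to $R$.
4. *Test result.* A coin with bound 1 is displayed, whatever the state. Let $x_j\in\{1,2\}$ be one plus its outcome. State $Q$ moves to $Q_{x_j}$.

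An option of mass $\mu$, preceded in its block by options of total mass $a$, has coin bound $\mu/(1-a)$. If nature activates in a block and uses all upper bounds, each of its options is therefore taken with probability equal to its mass. The total mass $\bar\mu$ in a block is at most $1/16+\eta\le1/8$.

In one final period, $W$ and $R$ move to terminal state 1 with observation 1. States $D_s$ and $Q_s$ move to terminal state $s$ with observation 0.

There are three kinds of histories:

- **(A)** Some report equals 1. The first such report identifies $k$.
- **(B)** The final observation equals 1. The terminal state is 1.
- **(C)** The silent option was taken. The history $h(x)$ is determined by $x=(x_1,\dots,x_m)$ alone. The terminal state is $x_j$, where $j$ is the activation block.

**Step 2: The menus.** We work with losses, equal to one minus utility. Menu $K_i$ is generated by two *guesses* and $N$ *forecasts*. Guess $s\in\{1,2\}$ has loss 0 in state $s$ and loss 1 elsewhere. Forecast $k$ has loss $\ell_k(s)+\kappa\mathbf 1\{k\in C_i\}$ in state $s$. Put

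$$\Lambda_i=\sum_{k\in C_i}w_k(\bar\ell_k+\kappa).$$

**Step 3: The full history guarantees loss at most $\Lambda_i$.** Use forecast $k$ in case (A), guess 1 in case (B), and guess $x_i$ in case (C). Let nature be fully informed. If she never activates, the loss is zero.

Suppose she activates in block $j$. The loss is at least $1/8$ if an option $(k,s)$ is taken, and zero if no option is taken. If the silent option is taken, the loss is at most $\mathbf 1\{j\ne i\}$, and we replace it by this bound.

After options of total mass $a$ have been passed, the probability of taking a later one is at most $(\bar\mu-a)/(1-a)\le1/8$. Thus, taking an option always causes at least as much loss as passing it. By backward induction, nature maximizes the loss by using all upper bounds. The expected loss is at most

$$\sum_{k\in C_j}w_k\bar\ell_k+\kappa\sum_{k\in C_i\cap C_j}w_k+\eta\mathbf 1\{j\ne i\}. \tag{4}$$

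The first sum equals $|C_j|/(128N)$, which does not depend on $j$. For $j\ne i$,

$$\kappa\sum_{k\in C_i\setminus C_j}w_k\ge\kappa\cdot\frac N8\cdot\frac1{32N}=\eta.$$

Hence (4) is at most $\Lambda_i$ for every $j$.

**Step 4: The loss of a statistic.** Fix a statistic $\phi$ and a rule for $K_i$ based on it. Represent each $\bar\alpha_\theta$ by a distribution over guesses and forecasts. Draw $x$ uniformly, draw $\theta$ from $\phi(\cdot\mid h(x))$, and let $e_i$ be the probability that the resulting action is not the guess $x_i$.

Let $\psi_{i,x}$ be the open-loop policy that activates in block $i$, uses all upper bounds for options, and displays $x$. Under this policy, case (A) with index $k\in C_i$ has probability $w_k$. In that case, the history is determined by $(i,k,x)$, and the terminal state has distribution $p_k$.

Every action then has expected loss at least $\bar\ell_k+\kappa$. For forecast $k$, this holds because $k\in C_i$. For other forecasts, it follows from (3). A guess has expected loss at least $1/3\ge\bar\ell_k+\kappa$. Thus, case (A) contributes at least $\Lambda_i$.

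Case (C) has probability $\eta$, and there every action other than the guess $x_i$ loses at least $1/8$. Averaged over $x$, the expected loss against $\psi_{i,x}$ is therefore at least

$$\Lambda_i+\eta e_i/8. \tag{5}$$

**Step 5: Passing to $\Gamma$.** Let $T$ be the horizon of the coin system. Replace each coin by the automaton of Lemma 2, with $\delta=\eta/(64T)$, and display zeros while it runs. This gives a $\Gamma$-system with at most $3(n+6)$ states.

Under every policy, each simulated coin respects its bound conditionally on the past. Step 3 therefore remains valid. Each $\psi_{i,x}$ uses only endpoints of the coin intervals, so an open-loop policy reproduces the law of its coin sequence to total variation distance at most $\eta/64$. Thus, (5) remains valid up to an error of $\eta/64$.

**Step 6: Counting bits.** In either system, and for any $\Psi$, suppose $\phi$ is an $\varepsilon$-information state with $B$ bits and $\varepsilon\le\eta/64=2^{-14}\kappa$. By Step 3, each $K_i$ has a rule based on $\phi$ with worst-case loss at most $\Lambda_i+\eta/64$. Steps 4 and 5 give $e_i\le1/4$ for every $i$. The $x_i$ are independent, so Fano's inequality yields

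$$B\ge I(x;\theta)\ge\sum_{i=1}^mI(x_i;\theta)\ge m\big(1-H(1/4)\big)\ge\frac m6,$$

where $I$ denotes mutual information.

For part (a), use Lemma 1(b) with $N=\lfloor(2^{-14}c'_n/\varepsilon)^{(n-1)/2}\rfloor$. For part (b), use Lemma 1(c). For part (c), use Lemma 1(b) and the coin system itself. For fixed $n$, it has $T=\Theta(mN)$ and $N=\Theta(\log T)$. ∎

### A.5. Proof of Theorem 5

(a) Let $R(h)$ be the set of terminal states compatible with $h$ under sequences of possible noise values. An open-loop nature can force any such sequence. Hence

$$J(\alpha)=\min_{h:R(h)\ne\emptyset}\ \min_{s\in R(h)}\alpha_h(s).$$

It is optimal to maximize the inner minimum separately for each $h$. This requires only $R(h)$, which takes $n$ bits.

(b) Record the posterior with $\ell_1$ error at most $\varepsilon/2$, and respond optimally to the recorded vector. This loses at most $\varepsilon$ and takes $O(\log(1/\varepsilon))$ bits.

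For the lower bound, choose a noise value $z_0$ of probability $q\in(0,1/2]$. The following *register routine* starts with a hidden bit equal to 0 and runs $L$ rounds of two periods. In the first period of round $l$, the register is secretly marked unless the noise is $z_0$. In the second, the bit $\beta_l=\mathbf 1\{z=z_0\}$ is displayed. If the register is marked, it is overwritten by $\beta_l$ and the mark is removed. Given $\beta$, the final register equals 1 with probability

$$y(\beta)=(1-q)\sum_{l=1}^Lq^{L-l}\beta_l. \tag{6}$$

Since $q\le1/2$, we have $q^a-\sum_{b=a+1}^{L-1}q^b\ge q^{L-1}$ for $0\le a<L$. Distinct strings therefore give values of $y$ at least $q^L$ apart.

Let the register be the terminal state $s$, leaving any other terminal states unused. Take the menu with utilities $1-(s-a)^2$, where $a$ ranges over the values of $y$. The loss of a rule relative to the optimum is $E(a-y(\beta))^2$. If this is at most $q^{3L}$, then $\beta$ can be recovered from the statistic with error probability at most $q^L$. Fano's inequality gives $B\ge(1-o(1))LH(q)$, as required.

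Part (c) and the final assertion follow from Theorems 3 and 4. ∎

### A.6. Proof of Theorem 6

For an expected utility criterion, $J(\alpha)=G^{-1}(E\,G(\alpha_{h_T}(s_T)))$, where the noise is i.i.d. with distribution $\gamma$. The function $G$ is bounded and $G^{-1}$ is Lipschitz. Hence the posterior, recorded to accuracy proportional to $\varepsilon$, is an $\varepsilon$-information state.

For the converse, define $\gamma_z(x)=\partial_z\rho(x,\dots,x)$. These numbers are positive and sum to one over $z$.

A *step* is a pair $(X,z)\in(0,1)^Z\times Z$. It leads from $X_z$ to $\rho(X)$, and has *label* $z$ and *slope* $\partial_z\rho(X)$. A *loop at $x$* is a sequence of consecutive steps from $x$ to $x$. If its labels are $z_1,\dots,z_d$, we call it *neutral* when the product of its slopes equals $\prod_l\gamma_{z_l}(x)$.

**Lemma 3 (Neutral Loops).** *If every loop is neutral, then $\rho$ is an expected utility criterion.*

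*Proof.* Fix $z$. Let $\chi_c(a)$ be the value of $\rho$ when coordinate $z$ equals $a$ and all other coordinates equal $c$. If $0<a<a'<c<1$, the iterates of $\chi_c$ starting at $a$ increase to $c$. By the intermediate value theorem, we can adjust $c$ in the step that first reaches or passes $a'$ so that it lands on $a'$. The case $a'<a$ is symmetric. Thus, any point of $(0,1)$ can be reached from any other using only the label $z$.

Take such a loop through both $a$ and $a'$. It is neutral when based at either point, so $\gamma_z(a)=\gamma_z(a')$. Write $\gamma_z$ for this constant.

Divide each slope with label $z$ by $\gamma_z$. These normalized slopes have product one around every loop. Their product along a path from $a$ to $1/2$ is therefore a well-defined number $\nu(a)>0$. For every step,

$$\nu(\rho(X))\,\partial_z\rho(X)=\gamma_z\,\nu(X_z). \tag{7}$$

Fix $X_z=a$ and let the other coordinates equal $c$. The map $c\mapsto\chi_c(a)$ is continuous, strictly increasing, and sends $a$ to $a$. So (7) shows that $\nu$ is continuous at $a$. Next, fix $c=1/2$ and vary $X_z$. Then (7) extends $\nu$ to a continuous positive function on $[0,1]$.

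Let $G'=\nu$. By (7), the function $G(\rho(X))-\sum_z\gamma_zG(X_z)$ has zero gradient. It vanishes on constant vectors, and hence everywhere. ∎

**Step 1: A gate with variable slope.** Suppose $\rho$ is not an expected utility criterion. By Lemma 3, there is a loop $(X^1,z_1),\dots,(X^d,z_d)$ at some $x$ that is not neutral. Call $v^*=(X^l_z)_{l\le d,\,z\ne z_l}$ its *side values*.

For any side values $v$, define $M_v(\xi)$ by inserting $\xi$ into coordinate $z_1$ of the first step, inserting the result into coordinate $z_2$ of the second, and so on. Put $r(v)=M_v'(x)$. Both $v^*$ and the constant vector $x$ satisfy $M_v(x)=x$, but they have different values of $r$.

These two vectors are joined by a path on which $M_v(x)=x$. Indeed, consider

$$v=x+a(v^*-x)^+-b(v^*-x)^-.$$

Strict monotonicity implies that both the positive and the negative part are nonzero. It also implies that each $a\in[0,1]$ has a unique $b\in[0,1]$ with $M_v(x)=x$. By compactness, $b$ is continuous in $a$, and it equals $a$ at both endpoints.

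Thus, $r$ takes infinitely many values on the path. For any $k$, choose $v^1,\dots,v^k$ on it with distinct slopes $r_i=r(v^i)>0$.

A *gate* consists of $d$ periods, associated with $l=d,\dots,1$ in that order. In period $l$, noise $z_l$ leaves the state unchanged. Any other noise $z$ leads to an absorbing side state $(l,z)$. If the side states have utilities $v$, a continuation value $\xi$ after the gate becomes $M_v(\xi)$ before it.

**Step 2: The system and its menus.** Choose $z_0$ with $q=\gamma_{z_0}(x)\le1/2$. The system starts in a waiting state and has $k$ blocks. Each block has three parts.

1. In one period, noise $z_0$ activates a waiting system and sets its register to 0.
2. The register routine of Section A.5 runs for $L$ rounds. Its bits are displayed in every state, but only a register activated in this block is modified.
3. A state holding a register, from this or an earlier block, passes through a gate.

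All other observations are 0, so the history is a string $\beta=(\beta^1,\dots,\beta^k)$ of $kL$ bits. The terminal states are the two register values, the waiting state and the side states. Their number $n=3+d(|Z|-1)$ does not depend on $k$ or $L$. The routine needs three additional states.

Menu $i$ has finitely many actions $a\in[0,1]$, specified in Step 3. For $0<\tau<x$, its utility is $x-\tau(s-a)^2$ at register value $s$, $x$ in the waiting state, and $v^i$ in the side states.

**Step 3: Linearization.** At $\tau=0$, the root has value $x$. Outside the gates, the children of any node all have the same value. The derivative of $J$ with respect to a leaf is the product of the partial derivatives along its path. For paths ending in a register state, each gate traversed contributes $r_i$, and each other period with noise $z$ contributes $\gamma_z(x)$.

Activation in block $j$ therefore has total weight

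$$w_{ij}=q(1-q)^{j-1}r_i^{\,k-j+1}.$$

Normalize these weights by $w_i=\sum_jw_{ij}$, and let $E_i$ denote the resulting expectation. Under $E_i$, the bits of $\beta$ are i.i.d. Bernoulli$(q)$. With $y$ as in (6), the conditional probability of $s=1$ is

$$p_i(\beta)=\sum_j\frac{w_{ij}}{w_i}\,y(\beta^j).$$

Let the actions of menu $i$ be the values of $p_i$. For fixed $k$, uniformly over rules,

$$J(\alpha)=x-\tau w_iE_i(s-a)^2+O(L\tau^2). \tag{8}$$

To verify the error term, proceed backward through the tree. Outside gates, deviations from the values at $\tau=0$ do not grow, since $\rho$ is monotone and fixes constants. Earlier linearization errors do not grow there either, since the partial derivatives sum to one. Each of the $kd$ gate periods multiplies both quantities by at most a constant. All deviations are thus $O(\tau)$, uniformly in $L$. Each of the $O(L)$ periods adds a Taylor error $O(\tau^2)$, which proves (8).

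**Step 4: Counting bits.** Set $\tau=q^{3L}$, and consider an $\varepsilon$-information state with $\varepsilon\le q^{6L}$. For each $i$, compare its rule with the full-history rule $a=p_i(\beta)$. By (8), the statistic yields a randomized estimate $a_i$ with

$$E\big(a_i-p_i(\beta)\big)^2=O(Lq^{3L}).$$

The matrix $(w_{ij}/w_i)$ is a Vandermonde matrix with rescaled rows and columns. It is invertible and does not depend on $L$. By the separation of the values in (6), the vectors $(p_1(\beta),\dots,p_k(\beta))$ for distinct $\beta$ are at distance $\Omega(q^L)$.

Nearest-point decoding therefore recovers $\beta$ from the statistic with error probability $O(Lq^L)$. Fano's inequality gives $B\ge(1-o(1))kLH(q)$ as $L\to\infty$. Taking the largest $L$ with $\varepsilon\le q^{6L}$, we obtain

$$\liminf_{\varepsilon\to0}\frac{b_\rho(n,\varepsilon)}{\log_2(1/\varepsilon)}\ge\frac{kH(q)}{6\log_2(1/q)}.$$

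Since $k$ is arbitrary, and neither $n$ nor $q$ depends on it, the limit is infinite. ∎
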